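\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{\textbf{Minimax Reward-free Exploration for\\ Risk-sensitive Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

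\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive reinforcement learning (RL) ranks policies by the lower tail of their return, most often through the conditional value at risk (CVaR) at a level $\tau$. When the environment must be explored before the reward is known, the best upper and lower bounds for CVaR are a factor $H^2/\tau$ apart. This paper closes the gap. Following the route that Miryoosefi and Jin took for constrained RL, we leave all exploration to a reward-free oracle and handle the nonlinear objective by convex duality. The duality calls for an oracle that is more accurate on rare events, and we construct one. The resulting sample complexity is $\Theta(H^3S^2A/(\tau\epsilon^2))$, with upper and lower bounds that differ by an absolute constant once $S$, $H$ and $H/\epsilon$ exceed logarithmic thresholds. At $\tau=1$ this also removes the logarithmic factors from the known bounds for standard reward-free RL. The same data serve all law-invariant coherent risk measures at once. For each of them we determine the minimax error up to a factor $\sqrt{\log H}$, and the rate depends only on how the measure values a biased coin.
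\end{abstract}

\section{Introduction}
\label{sec:intro}

The expected return is a poor summary of a policy when rare failures are costly. A treatment plan, a portfolio or a driving policy may do well on average and still be unacceptable in its worst one percent of episodes. Risk measures make this concern precise \cite{artzner}. The most widely used is $\CVaR_\tau$, the average return over the worst $\tau$-fraction of outcomes \cite{ru}.

Risk-sensitive RL studies how to optimize such criteria in an unknown Markov decision process (MDP). Its algorithms usually fix the reward and the risk measure in advance and tailor the exploration bonus to both \cite{bastani,wks}. These are the parts of a specification that a designer is most likely to revise, and a revision may call for new data.

Reward-free RL \cite{jin} avoids this cost: the agent explores once, and must afterwards plan well for every reward. Ni, Liu and Lai \cite{ni} posed the reward-free problem for CVaR. For $S$ states, $A$ actions, horizon $H$ and accuracy $\epsilon$, they proved that $\tO(H^4S^2A/(\tau^2\epsilon^2))$ episodes suffice and that $\Omega(H^2S^2A/(\tau\epsilon^2))$ are necessary. This leaves the price of risk aversion open. At $\tau=0.01$, it could be a factor of a hundred or of ten thousand.

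\paragraph{Contribution.} We determine this price, for CVaR and for every other law-invariant coherent risk measure. Our starting point is an idea of Miryoosefi and Jin \cite{mj}. They write a nonlinear objective, in their case the distance to a convex set, as an envelope of simple objectives indexed by a dual variable. A reward-free oracle handles all dual variables simultaneously, so the nonlinearity needs no exploration strategy of its own. Risk measures also have a dual representation. Their dual variables put large weights on rare events, however, and an oracle with a plain additive guarantee leads to the factor $1/\tau^2$. We identify a guarantee that avoids this loss and give a simple algorithm that achieves it. Our results are as follows.
\begin{itemize}
\item \emph{CVaR}: The reward-free sample complexity is $\Theta(H^3S^2A/(\tau\epsilon^2))$, with no logarithmic factors, in the regime stated in Table~\ref{tab}. This improves the upper bound of \cite{ni} by $H/\tau$ and its lower bound by $H$. To our knowledge, a bound that is tight up to constants is new even for $\tau=1$.
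\item \emph{Coherent risk measures}: One exploration phase, run without knowing the risk measure, is nearly minimax optimal for each of them. The error rate has an explicit formula, and our bounds on it differ by $\bigO(\sqrt{\log H})$ when $S$ and $H$ exceed logarithmic thresholds.
\item \emph{Other settings}: For time-homogeneous MDPs with total reward at most one, the rate for CVaR is $\Theta(S^2A/(\tau\epsilon^2))$ when $\epsilon\lesssim1/\log H$, under similar thresholds. The upper bounds extend to non-additive returns, to any number of risk constraints, and to Markov games.
\end{itemize}

\subsection{Related work}

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{\label{tab}Episodes needed for reward-free RL with time-inhomogeneous transitions and per-step rewards in $[0,1]$. The last row holds for all $\tau\in(0,1]$ and failure probability $\delta\le1/2$, provided $A\ge2$, $H\gtrsim\log S$, $\epsilon\lesssim H/\log H$ and $S\gtrsim\log(AH/\delta)+\log\log(H/(\tau\epsilon))$. Corollary~\ref{cor:cvar} gives an upper bound without these conditions.}
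\medskip
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Objective} & \textbf{Work} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Mean & M\'enard et al.\ \cite{menard} & $\tO(H^3S^2A/\epsilon^2)$ & -- \\ \hline
Mean & Ridel and Cohen \cite{ridel} & -- & $\Omega(H^3S^2A/\epsilon^2)$\\ \hline
$\CVaR_\tau$ & Ni et al.\ \cite{ni} & $\tO(H^4S^2A/(\tau^2\epsilon^2))$ & $\Omega(H^2S^2A/(\tau\epsilon^2))$\\ \hline
$\CVaR_\tau$ & \textbf{This work} & $\bigO(H^3S^2A/(\tau\epsilon^2))$ & $\Omega(H^3S^2A/(\tau\epsilon^2))$\\ \hline
\end{tabular}
\end{table}

We discuss the two literatures that the problem belongs to, and then the origins of our tools.

\paragraph{Reward-free RL.} The framework is due to Jin et al.\ \cite{jin}, who also showed that the factor $S^2$ is necessary. The horizon dependence was improved in \cite{kaufmann} and then in \cite{menard}, which introduced bonuses of order $1/n$. A matching lower bound for inhomogeneous MDPs appears in \cite{ridel}. For homogeneous MDPs with total reward at most one, \cite{zdj} obtains $S^2A/\epsilon^2$ times a polylogarithmic factor that involves $H$. Fewer samples suffice for a limited set of rewards fixed in advance \cite{li,ridel,chenzhang}. All of these works concern expected returns. Learning the trajectory distribution of every policy is studied for general model classes in \cite{cmb}.

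\paragraph{Risk-sensitive RL.} For a single reward, regret bounds for CVaR were first given in \cite{bastani}. Wang, Kallus and Sun \cite{wks} identified the regret rate $\sqrt{SAK/\tau}$ over $K$ episodes and attained it under a continuity assumption, which Chen \cite{ychen} removed for the leading term. The observation that tail events have variance of order $\tau$ is central to \cite{wks}, and it is also the reason for our factor $1/\tau$. Those algorithms use the reward and the level $\tau$ while exploring. The closest work to ours is \cite{ni}.

\paragraph{Techniques.} Stopping the process at poorly known state-action pairs goes back to \cite{kearns}, and soft versions appear in \cite{zdj,cassel}. Lemma~\ref{lem:stop} is a variant of the subadditivity of the Hellinger distance \cite{jayram,foster}. The second half of our exploration resembles greedy D-optimal design \cite{wynn}, and a logarithmic design criterion was used for exploration in \cite{li}. Expressing a minimax rate through a Hellinger modulus of continuity is an idea of Donoho and Liu \cite{donoho}. Our hard instances combine the perturbed outcome distributions of \cite{jin} with the waiting state of \cite{domingues}.

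\section{Preliminaries and problem setup}
\label{sec:prelim}

We work with an episodic MDP with $S$ states, $A$ actions, horizon $H$ and an unknown transition kernel $\PP$. A \emph{row} $x$ indexes one next-state distribution $\PP(\cdot\mid x)$, and $M$ is the number of rows. In an inhomogeneous MDP, $x=(h,s,a)$ and $M=SAH$. In a homogeneous MDP, $x=(s,a)$ and $M=SA$. All results cover both cases. Logarithms are natural unless a base is shown.

\paragraph{Interaction protocol.} Every episode begins in the same state $s_1$. At step $h\in[H]$ the agent chooses $a_h$. This determines a row $x_h$, and $s_{h+1}$ is drawn from $\PP(\cdot\mid x_h)$. The result is a trajectory $\omega=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$.

\paragraph{Policy and return.} Optimal risk-sensitive policies need not be Markov, so policies may be randomized and may depend on the whole history. We write $\PP^\pi$ and $\E^\pi$ for probability and expectation over $\omega$ under the policy $\pi$. A \emph{return function} is any map $R$ from trajectories to $[0,1]$. It is \emph{additive} if $R(\omega)=\frac1H\sum_h r_h(s_h,a_h)$ with $r_h\in[0,1]$. From now on errors are measured on this normalized scale. To recover the scale of Table~\ref{tab}, replace $\epsilon$ by $\epsilon/H$.

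\subsection{Coherent risk measures}

We orient risk measures so that larger values are better. A functional $U$ on bounded random variables is \emph{coherent} if it is monotone, concave and positively homogeneous, and $U(X+c)=U(X)+c$ for constants $c$ \cite{artzner}. On an atomless probability space, Fenchel duality puts every law-invariant coherent $U$ in the following form \cite{kusuoka,jouini}, which we adopt as the definition.

\begin{definition}[Risk measure]\label{def:risk}
Let $\cG$ be a nonempty family of concave nondecreasing functions $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The associated risk measure of a random variable $X\in[0,1]$ is
\begin{equation}\label{eq:dual}
U(X)=\inf_{g\in\cG}\Big[1-\int_0^1 g\big(\Pr(X\le t)\big)\,dt\Big].
\end{equation}
Its \emph{profile} $\phi$ and its \emph{rate function} $\psi$ are
\[
\phi(p)=\sup_{g\in\cG}g(p),\qquad
\psi(z)=\sup_{0<p\le1}\phi(p)\min\Big\{1,\sqrt{z/p}\Big\}\quad(z>0).
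\]
\end{definition}

The profile has a direct meaning: if $X=0$ with probability $p$ and $X=1$ otherwise, then $U(X)=1-\phi(p)$. We extend $g$ and $\phi$ by the value $1$ on $(1,\infty)$. It follows from the definitions that $\phi$ is nondecreasing, $\phi(p)/p$ is nonincreasing, and
\begin{equation}\label{eq:psi}
\phi(z)\le\psi(z),\qquad \psi(cz)\le\sqrt c\,\psi(z)\quad\text{for }c\ge1 .
\end{equation}
The measure $\CVaR_\tau$ corresponds to the single function $g(p)=\min\{1,p/\tau\}$, and $\tau=1$ gives the mean. Here the supremum defining $\psi$ is attained at $p=\tau$, so
\begin{equation}\label{eq:cvar}
\phi(p)=\min\{1,p/\tau\},\qquad \psi(z)=\min\{1,\sqrt{z/\tau}\}.
\end{equation}

Let $J^\pi(U,R)$ be the value of $U(R(\omega))$ when $\omega\sim\PP^\pi$. For a second kernel $\hP$ we write $\hP^\pi$, $\hE^\pi$ and $\hJ^\pi$. Each $g$ is lower semicontinuous and there are finitely many trajectories. Hence $J^\pi$ is upper semicontinuous in $\pi$, and maxima over policies are attained.

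\subsection{Reward-free RL with a risk measure}

The task has two phases.

\paragraph{Exploration phase.} The agent runs $K$ episodes with adaptively chosen policies. It has no information about the return function.

\paragraph{Planning phase.} The agent is given a return function $R$ and outputs a policy $\hpi_R$ without further interaction.

\begin{definition}[Reward-free error]\label{def:error}
The \emph{error} of the agent for the risk measure $U$ is the random variable
\[
\sup_R\Big[\max_\pi J^\pi(U,R)-J^{\hpi_R}(U,R)\Big].
\]
The \emph{sample complexity} is the least $K$ for which some agent has error at most $\epsilon$, with probability at least $1-\delta$, in every MDP of the given size.
\end{definition}

\section{Meta-algorithm for risk measures}
\label{sec:meta}

We first ask what the dual representation requires of a reward-free oracle. By \eqref{eq:dual}, it is enough to estimate $g(p)$ for every dual variable $g$, where $p$ is the probability of an event $\{R\le t\}$. For $\CVaR_\tau$ the function $g$ has slope $1/\tau$. A uniform error bound on $p$ would therefore have to be $\tau\epsilon$, at a cost proportional to $1/(\tau\epsilon)^2$. But a concave $g$ has slope at most $g(p)/p$ at the point $p$, so it is steep only where $p$ is small. This suggests an oracle whose error scales with $\sqrt p$.

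\begin{definition}[Accurate model]\label{def:acc}
For $\eta,\zeta>0$, a kernel $\hP$ is \emph{$(\eta,\zeta)$-accurate} if, for every policy $\pi$ and every set $B$ of trajectories,
\[
\hP^\pi(B)\le\Big(\sqrt{\PP^\pi(B)}+\sqrt\eta\Big)^2+\zeta
\qquad\text{and}\qquad
\PP^\pi(B)\le\Big(\sqrt{\hP^\pi(B)}+\sqrt\eta\Big)^2+\zeta .
\]
\end{definition}

Given an oracle that returns such a model, we plan in the model (Algorithm~\ref{alg:meta}).

\begin{algorithm}[h]
\caption{Meta-algorithm for risk measures}\label{alg:meta}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a reward-free oracle and a budget $K$
\STATE \textbf{Explore:} run the oracle for $K$ episodes and obtain a model $\hP$
\FOR{each query $(U,R)$}
\STATE \textbf{Return} a policy $\hpi$ that maximizes $\hJ^\pi(U,R)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Suppose that $\hP$ is $(\eta,\zeta)$-accurate. Then for every risk measure $U$, return function $R$ and policy $\pi$,
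\[
\big|J^\pi(U,R)-\hJ^\pi(U,R)\big|\le 3\psi(\eta)+\phi(\zeta).
\]
Consequently, the error of Algorithm~\ref{alg:meta} for $U$ is at most $6\psi(\eta)+2\phi(\zeta)$.
\end{theorem}

The proof is in Appendix~\ref{app:meta}. For CVaR the error is at most $6\sqrt{\eta/\tau}+2\zeta/\tau$. Thus $\eta$ sets the leading term, and $\zeta$ can be somewhat larger than $\eta$ at no cost.

\begin{remark}[Computation]
For CVaR and additive returns, approximate planning takes polynomial time. One writes $\CVaR_\tau(X)=\max_t\{t-\E(t-X)_+/\tau\}$ \cite{ru}, rounds the rewards to a grid, and runs dynamic programming with the accumulated reward added to the state \cite{bo,wks}. Any planning error adds to the bound of Theorem~\ref{thm:meta}. For general $U$ and $R$ our claims concern samples only.
\end{remark}

\section{Tabular MDPs}
\label{sec:tabular}

We now construct the oracle, which is Algorithm~\ref{alg:explore}. A row that has been visited $n$ times receives the bonus $b=\beta/(n+\beta)$. The planner imagines that the episode is stopped at row $x$ with probability $\kappa(x)\ge b(x)$, and it maximizes the expected bonus collected up to that moment. Real episodes are never stopped.

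Stopping keeps the planner from relying on long stretches of poorly known rows. As a result, the model predicts the collected bonus of every policy within a factor of four, whatever the horizon.

The two halves of the run have different jobs. In the first half $\kappa=b$, so the collected bonus is the probability of being stopped. Making it small controls $\zeta$, with a loss of $\log H$. In the second half $\kappa$ is frozen, so the algorithm faces a design problem in one fixed stopped MDP. There it controls $\eta$ with no logarithmic loss.

\begin{algorithm}[h]
\caption{Exploration with stopping}\label{alg:explore}
\begin{algorithmic}[1]
\STATE \textbf{Hyperparameters:} an even budget $K$ and a bonus scale $\beta$
\FOR{$k=1,2,\dots,K+1$}
\FOR{each row $x$}
\STATE $n_k(x)\leftarrow$ the number of visits to $x$ in episodes $1,\dots,k-1$
\STATE $\hP_k(\cdot\mid x)\leftarrow$ the empirical law of the first $2^{\lfloor\log_2n_k(x)\rfloor}$ transitions from $x$ (uniform if $n_k(x)=0$)
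\STATE $b_k(x)\leftarrow\beta/(n_k(x)+\beta)$ and $\kappa_k(x)\leftarrow b_{\min\{k,\,K/2+1\}}(x)$
\ENDFOR
\IF{$k=K+1$}
\STATE \textbf{Return} $\hP=\hP_{K+1}$
\ENDIF
\STATE $V_{H+1}\leftarrow0$
\FOR{$h=H,H-1,\dots,1$}
\STATE $Q_h(s,a)\leftarrow b_k(x)+(1-\kappa_k(x))\sum_{s'}\hP_k(s'\mid x)V_{h+1}(s')$ for all $(s,a)$, with $x$ the row of $(h,s,a)$
\STATE $V_h(s)\leftarrow\max_aQ_h(s,a)$ for all $s$
\ENDFOR
\STATE Run the greedy policy $\pi_k$ of $Q$ for one episode and observe its trajectory $\omega_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:explore}
Let $K\ge2$ be even and $\delta\in(0,1)$. Set $\iota=S+\log\big(5M\lceil\log_2(2KH)\rceil/\delta\big)$ and $\beta=8\iota$. With probability at least $1-\delta$, Algorithm~\ref{alg:explore} returns an $(\eta,\zeta)$-accurate model, where
\[
\eta=2^{15}\,\frac{\iota M}{K},\qquad \zeta=4\eta\log(eH).
\]
\end{theorem}

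The theorem holds for every even budget, with no burn-in. The logarithm in $\iota$ is added to $S$ and does not multiply it. So $\iota=\bigO(S)$ as soon as $S\gtrsim\log(M/\delta)+\log\log(KH)$. Combining Theorems~\ref{thm:meta} and~\ref{thm:explore} gives the two corollaries below. All three results are proved in Appendix~\ref{app:tabular}.

\begin{corollary}\label{cor:general}
Run Algorithm~\ref{alg:meta} with Algorithm~\ref{alg:explore} as its oracle. With probability at least $1-\delta$, simultaneously for all risk measures, the error is $\bigO\big(\sqrt{\log(eH)}\;\psi(\iota M/K)\big)$.
\end{corollary}

\begin{corollary}\label{cor:cvar}
For all $\tau,\epsilon\in(0,1]$ and $\delta\in(0,1)$, the sample complexity for $\CVaR_\tau$ is
\[
\bigO\bigg(\frac{\iota'M}{\tau}\Big(\frac1{\epsilon^2}+\frac{\log(eH)}{\epsilon}\Big)\bigg),
\qquad \iota'=S+\log\frac M\delta+\log\log\frac{eH}{\tau\epsilon}.
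\]
\end{corollary}

If $\iota'=\bigO(S)$ and $\epsilon\le1/\log(eH)$, this bound is $\bigO(SM/(\tau\epsilon^2))$. Taking $M=SAH$ and rescaling $\epsilon$ gives the upper bound in Table~\ref{tab}. Taking $M=SA$ and $\tau=1$ removes the polylogarithmic factor from the leading term of \cite{zdj}.

\section{Lower bound for every risk measure}
\label{sec:lower}

Algorithm~\ref{alg:explore} ignores the risk measure. One might expect an agent that knows $U$ to explore more efficiently. The next theorem shows that in the worst case it gains almost nothing.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Suppose that $A\ge2$, $S\ge C\log M$ and $H\ge C\log S$. For every risk measure $U$, every $K\ge1$, and every agent that explores for $K$ episodes, there is an MDP in which the error of the agent for $U$ is at least
\[
c\,\psi(SM/K)
\]
with probability at least $3/4$. This holds even if only additive returns are queried.
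\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides a vector of $\Theta(S)$ signs in each of $\Theta(M)$ rows, and shows that a successful planner reveals $\Omega(SM)$ bits about them. By \eqref{eq:cvar}, error $\epsilon<c$ for $\CVaR_\tau$ requires $K\ge c^2SM/(\tau\epsilon^2)$. Together with Corollary~\ref{cor:cvar}, this settles the problem of \cite{ni}.

\begin{corollary}\label{cor:tight}
Assume the conditions of Theorem~\ref{thm:lower}, and let $\delta\le1/2$, $\iota'=\bigO(S)$ and $\epsilon\le\min\{c/2,\,1/\log(eH)\}$. For every $\tau\in(0,1]$, the sample complexity for $\CVaR_\tau$ is $\Theta(SM/(\tau\epsilon^2))$.
\end{corollary}

For a general risk measure and $\iota=\bigO(S)$, Corollary~\ref{cor:general} and Theorem~\ref{thm:lower} show that the minimax error is $\psi(SM/K)$ up to a factor $\bigO(\sqrt{\log H})$. This rate need not be $K^{-1/2}$. For the power distortion $g(p)=p^\gamma$ with $\gamma\in(0,1]$, we have $\psi(z)=z^{\min\{\gamma,1/2\}}$ for $z\le1$. The sample complexity is then $\tilde\Theta(SM/\epsilon^{\max\{2,1/\gamma\}})$, with a transition at $\gamma=1/2$. For the worst-case return, $g=\one_{(0,1]}$ and $\psi\equiv1$, so no budget makes the error small.

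\section{Risk constraints and Markov games}
\label{sec:ext}

Theorem~\ref{thm:meta} evaluates all policies under all risk measures, so the same model also solves problems with several criteria or several players. Throughout this section $\hP$ is $(\eta,\zeta)$-accurate, and $\epsilon_U=3\psi(\eta)+\phi(\zeta)$ is computed from the profile of $U$. The proofs are in Appendix~\ref{app:ext}.

\subsection{Risk constraints}

Consider the problem of maximizing $J^\pi(U_0,R_0)$ subject to $J^\pi(U_i,R_i)\ge c_i$ for all $i$ in an arbitrary index set. Assume that it is feasible, and let $\mathrm{OPT}$ be its value.

\begin{corollary}\label{cor:constr}
Let $\hpi$ maximize $\hJ^\pi(U_0,R_0)$ subject to $\hJ^\pi(U_i,R_i)\ge c_i-\epsilon_{U_i}$ for all $i$. Then $J^{\hpi}(U_0,R_0)\ge\mathrm{OPT}-2\epsilon_{U_0}$, and $J^{\hpi}(U_i,R_i)\ge c_i-2\epsilon_{U_i}$ for all $i$.
\end{corollary}

In particular, suppose that the objective and the constraints are CVaRs at levels at least $\tau$. Then the budget of Corollary~\ref{cor:cvar} suffices, however many constraints there are.

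\subsection{Markov games}

Now let two players choose actions simultaneously, from sets of sizes $A_1$ and $A_2$. During exploration we control both players and run Algorithm~\ref{alg:explore} on joint actions, so $A=A_1A_2$. The first player then wants to maximize a risk measure against an arbitrary opponent.

\begin{corollary}\label{cor:game}
Let $\widehat\mu$ maximize $\inf_\nu\hJ^{\mu,\nu}(U,R)$ over the policies $\mu$ of the first player. Then
\[
\inf_\nu J^{\widehat\mu,\nu}(U,R)\ge\max_\mu\inf_\nu J^{\mu,\nu}(U,R)-2\epsilon_U .
\]
\end{corollary}

\section{Conclusion}

Separating exploration from a nonlinear objective by duality, as \cite{mj} did for constraints, gives optimal rates for risk-sensitive reward-free RL. The price of $\CVaR_\tau$ is a factor $1/\tau$, and the price of any other law-invariant coherent risk measure can be read from its profile. Two gaps remain. We do not know whether the factor $\log(eH)$ in $\zeta$ is necessary; it matters for coarse accuracies and for profiles that are very steep near zero. Also, our lower bound does not cover $S\ll\log M$ or $H\ll\log S$.

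\appendix

\section{Proof for Section~\ref{sec:meta}}
\label{app:meta}

We first treat one dual variable and one event.

\begin{lemma}\label{lem:g}
Let $g\in\cG$, and let $p,q\in[0,1]$ satisfy $q\le(\sqrt p+\sqrt\eta)^2+\zeta$. Then $g(q)-g(p)\le3\psi(\eta)+\phi(\zeta)$.
\end{lemma}

\begin{proof}
The extension of $g$ to $[0,\infty)$ is concave and nondecreasing, with $g(0)=0$. It is therefore subadditive, and $g(t)/t$ is nonincreasing. With $\Delta=2\sqrt{p\eta}+\eta$ we get
\[
g(q)-g(p)\le g(p+\Delta)-g(p)+\phi(\zeta).
\]
If $p\ge\eta$, then $\Delta\le3\sqrt{p\eta}$, and
\[
g(p+\Delta)-g(p)\le \Delta\, g(p)/p\le3\phi(p)\sqrt{\eta/p}\le3\psi(\eta).
\]
If $p<\eta$, then $\Delta\le3\eta$, and $g(p+\Delta)-g(p)\le g(3\eta)\le3\phi(\eta)\le3\psi(\eta)$ by \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Apply Definition~\ref{def:acc} to $B=\{R\le t\}$, and use Lemma~\ref{lem:g} in both directions. For all $g\in\cG$ and $t\in[0,1]$,
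\[
\big|g(\PP^\pi(R\le t))-g(\hP^\pi(R\le t))\big|\le\epsilon_U:=3\psi(\eta)+\phi(\zeta).
\]
Integrating over $t$ and taking the infimum over $g$ in \eqref{eq:dual} proves the first claim. For the second, every policy $\pi$ satisfies $J^\pi\le\hJ^\pi+\epsilon_U\le\hJ^{\hpi}+\epsilon_U\le J^{\hpi}+2\epsilon_U$.
\end{proof}

\section{Proof for Section~\ref{sec:tabular}}
\label{app:tabular}

We first compare the stopped processes of two kernels. We then show that the largest collectable bonus decays at rate $1/K$.

For distributions $p,q$ on a finite set, let $d(p,q)=1-\sum_i\sqrt{p_iq_i}$. For functions $0\le b\le\kappa\le1$ on the rows and a trajectory $\omega$, define the survival weights and the collected bonus by
\[
\alpha^\kappa_h(\omega)=\prod_{j<h}\big(1-\kappa(x_j)\big),\qquad
Y_{b,\kappa}(\omega)=\sum_{h=1}^H\alpha_h^\kappa(\omega)\,b(x_h).
\]
The sum telescopes when $b=\kappa$, so
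\begin{equation}\label{eq:Y}
0\le Y_{b,\kappa}\le Y_{\kappa,\kappa}=1-\alpha_{H+1}^\kappa\le1 .
\end{equation}

\subsection{Stopped processes}

\begin{lemma}\label{lem:stop}
Let $0\le b\le\kappa\le1$, and suppose that the kernels $\PP$ and $\hP$ satisfy
\begin{equation}\label{eq:cond}
\big(1-\kappa(x)\big)\,d\big(\PP(\cdot\mid x),\hP(\cdot\mid x)\big)\le b(x)/4\qquad\text{for every row }x.
\end{equation}
Fix a policy $\pi$, and let $y=\E^\pi Y_{b,\kappa}$ and $\widehat y=\hE^\pi Y_{b,\kappa}$. Then $y/4\le\widehat y\le4y$. Moreover, for every set $B$ of trajectories,
\[
\Big|\sqrt{\E^\pi[\alpha_{H+1}^\kappa\one_B]}-\sqrt{\hE^\pi[\alpha_{H+1}^\kappa\one_B]}\Big|\le\sqrt y .
\]
\end{lemma}

\begin{proof}
Consider the following process. After $\pi$ chooses $a_h$, the process stops with a \emph{mark} with probability $b(x_h)$, stops without a mark with probability $\kappa(x_h)-b(x_h)$, and otherwise moves to $s_{h+1}$. It is described by a finite tree. The internal nodes are the histories $(s_1,\dots,s_h)$ and $(s_1,\dots,s_h,a_h)$ with $h\le H$. The leaves are the stopped histories, marked or unmarked, and the complete trajectories.

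Let $\mu(f)$ and $\widehat\mu(f)$ be the probabilities of reaching the node $f$ under $\PP$ and $\hP$. Under $\mu$, the marked leaves have total probability $y$, and a set $B$ of complete trajectories has probability $\E^\pi[\alpha^\kappa_{H+1}\one_B]$. The same identities hold with hats.

Give each node the weight $w(f)=\sqrt{\mu(f)\widehat\mu(f)}$, so that the root has weight one. Both processes use the same policy. Hence the weight of an internal node that ends in a state equals the total weight of its children. Now let $f$ end in an action, let $x$ be its row, and put $d_x=d(\PP(\cdot\mid x),\hP(\cdot\mid x))$. The children of $f$ are
\begin{itemize}
\item a marked leaf, of weight $b(x)w(f)$;
\item an unmarked leaf, of weight $(\kappa(x)-b(x))w(f)$;
\item the continuations, of total weight $(1-\kappa(x))(1-d_x)w(f)$.
\end{itemize}
The weight lost at $f$ is $(1-\kappa(x))d_xw(f)$. By \eqref{eq:cond}, this is at most a quarter of the weight of the marked child. Summing over the tree and applying Cauchy--Schwarz,
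\[
1-\sum_{\text{leaves }f}w(f)\le\frac14\sum_{\text{marked }f}w(f)\le\frac14\sqrt{y\widehat y}.
\]
For any set $F$ of leaves, the reverse triangle inequality in $\ell_2$ now gives
\begin{equation}\label{eq:F}
\Big(\sqrt{\mu(F)}-\sqrt{\widehat\mu(F)}\Big)^2
\le\sum_{\text{leaves }f}\Big(\sqrt{\mu(f)}-\sqrt{\widehat\mu(f)}\Big)^2
=2-2\sum_{\text{leaves }f}w(f)\le\frac12\sqrt{y\widehat y}.
\end{equation}
Take $F$ to be the set of marked leaves. Then \eqref{eq:F} reads $2y-5\sqrt{y\widehat y}+2\widehat y\le0$, that is, $(2\sqrt y-\sqrt{\widehat y})(\sqrt y-2\sqrt{\widehat y})\le0$. This proves $y/4\le\widehat y\le4y$. In particular, the right side of \eqref{eq:F} is at most $y$, and taking $F=B$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explore}}

Write $Y_k=Y_{b_k,\kappa_k}$ and $W_k=\max_\pi\E^\pi Y_k$, where $Y_k$ is held fixed inside the expectation. The bonuses $b_k$ are nonincreasing in $k$, so $b_k\le\kappa_k$. For $k\le K/2+1$ we have $Y_k=1-\prod_h(1-b_k(x_h))$, and for $k\ge K/2+1$ the function $\kappa_k$ does not change. In both ranges $Y_k$ is pointwise nonincreasing in $k$. Therefore
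\begin{equation}\label{eq:mono}
1\ge W_1\ge W_2\ge\dots\ge W_{K+1}.
\end{equation}

The first half of the run consists of episodes $1,\dots,K/2$, and the second half of the remaining ones. From the start of each half, form consecutive \emph{blocks} of lengths $1,2,4,\dots$, for as long as they fit in that half. Each half has at most $L_0=\lceil\log_2(2KH)\rceil$ blocks. If its last block has length $t$, then $4t-1>K/2$, so $t>K/8$. For a block $I=\{k_0,\dots,k_0+t-1\}$ and $k\in I$, define
\[
y_k=Y_k(\omega_k),\qquad z_k=Y_{k_0}(\omega_k).
\]

\begin{lemma}\label{lem:event}
Let $E$ be the event on which the following statements hold.
\begin{enumerate}
\item[(a)] For every $k\le K+1$, condition \eqref{eq:cond} holds for $(b_k,\kappa_k,\hP_k)$.
\item[(b)] For every block $I=\{k_0,\dots,k_0+t-1\}$,
\[
\sum_{k\in I}\E^{\pi_k}Y_k\le2\sum_{k\in I}y_k+2\iota,\qquad \sum_{k\in I}z_k\le2tW_{k_0}+\iota .
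\]
\end{enumerate}
Then $\Pr(E)\ge1-\delta$.
\end{lemma}

\begin{proof}
\emph{First claim.} We may assume that each row has an i.i.d.\ sequence of next states drawn in advance, and that the $i$th visit to the row uses the $i$th entry. Fix a row and a power of two $n'\le KH$. By Lemma~\ref{lem:multi}, the empirical law $\widehat p$ of the first $n'$ entries satisfies $d(\PP(\cdot\mid x),\widehat p)\le\iota/n'$, except with probability $e^{S-\iota}=\delta/(5ML_0)$. There are at most $ML_0$ such pairs, so all these bounds hold except with probability $\delta/5$.

Suppose that they hold, and let $n=n_k(x)$. If $n\ge1$, then $\hP_k$ uses more than $n/2$ samples, and $1-\kappa_k(x)\le1-b_k(x)=n/(n+\beta)$. Thus
\[
\big(1-\kappa_k(x)\big)\,d\big(\PP(\cdot\mid x),\hP_k(\cdot\mid x)\big)\le\frac n{n+\beta}\cdot\frac{2\iota}n=\frac{b_k(x)}4 .
\]
If $n=0$, then $\kappa_k(x)=1$ and \eqref{eq:cond} is trivial.

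\emph{Second claim.} By \eqref{eq:Y}, $y_k$ and $z_k$ lie in $[0,1]$. Given the first $k-1$ episodes, their means are $\E^{\pi_k}Y_k$ and $\E^{\pi_k}Y_{k_0}\le W_{k_0}$. By Lemma~\ref{lem:mart}, each of the at most $4L_0$ inequalities fails with probability at most $e^{-\iota}\le\delta/(5L_0)$. A union bound over both claims finishes the proof.
\end{proof}

The usual pigeonhole argument bounds the total bonus by $\beta M\log K$. The next lemma replaces $K$ inside the logarithm by a quantity that the previous block already controls.

\begin{lemma}\label{lem:pot}
Let $I$ be a block. Put $\Lambda=H$ if $I$ lies in the first half, and $\Lambda=1$ otherwise. Then
\[
\sum_{k\in I}y_k\le2\beta M\log\Big(1+\frac{\Lambda}{\beta M}\sum_{k\in I}z_k\Big).
\]
\end{lemma}

\begin{proof}
Let $x_h^k$ be the row used at step $h$ of episode $k$. Define the weighted visits and the weighted counts
\[
v_k(x)=\sum_{h=1}^H\alpha_h^{\kappa_k}(\omega_k)\one\{x_h^k=x\},\qquad
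D_k(x)=\beta+n_{k_0}(x)+\sum_{k_0\le j<k}v_j(x).
\]
Then $y_k=\sum_xv_k(x)b_k(x)\le1$. Survival weights are at most one, so $D_k(x)\le\beta+n_k(x)$. Using $\beta\ge1$ and $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$, we obtain
\[
v_k(x)b_k(x)\le\min\Big\{1,\frac{\beta v_k(x)}{D_k(x)}\Big\}
\le\beta\min\Big\{1,\frac{v_k(x)}{D_k(x)}\Big\}
\le2\beta\log\frac{D_{k+1}(x)}{D_k(x)} .
\]
Sum over $k\in I$ and over $x$. Since $1/D_{k_0}(x)=b_{k_0}(x)/\beta$, Jensen's inequality gives
\[
\sum_{k\in I}y_k\le2\beta\sum_x\log\Big(1+\frac1\beta\sum_{k\in I}v_k(x)b_{k_0}(x)\Big)
\le2\beta M\log\Big(1+\frac1{\beta M}\sum_{k\in I}\sum_xv_k(x)b_{k_0}(x)\Big).
\]
It remains to show that $\sum_xv_k(x)b_{k_0}(x)\le\Lambda z_k$. In the second half $\kappa_k=\kappa_{k_0}$, so the left side equals $z_k$. In the first half it is at most
\[
H\max_hb_{k_0}(x_h^k)\le H\Big(1-\prod_h\big(1-b_{k_0}(x_h^k)\big)\Big)=Hz_k.\qedhere
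\]
\end{proof}

\begin{lemma}\label{lem:decay}
On the event $E$, we have $W_{K/2+1}\le\eta\log(eH)$ and $W_{K+1}\le\eta$.
\end{lemma}

\begin{proof}
The recursion in Algorithm~\ref{alg:explore} is dynamic programming for the expectation of $Y_k$ under $\hP_k$. So $\pi_k$ maximizes this expectation over all policies. Applying Lemma~\ref{lem:stop} twice,
\[
\E^{\pi_k}Y_k\ge\tfrac14\,\hE_k^{\pi_k}Y_k=\tfrac14\max_\pi\hE_k^\pi Y_k\ge\tfrac1{16}W_k .
\]
For a block $I=\{k_0,\dots,k_0+t-1\}$, it follows that
\begin{equation}\label{eq:block}
\frac{tW_{k_0+t}}{16}
\overset{(i)}{\le}\sum_{k\in I}\E^{\pi_k}Y_k
\overset{(ii)}{\le}2\sum_{k\in I}y_k+2\iota
\overset{(iii)}{\le}4\beta M\log\Big(1+\Lambda\,\frac{2tW_{k_0}+\iota}{\beta M}\Big)+2\iota .
\end{equation}
Here $(i)$ uses \eqref{eq:mono} and the previous display, $(ii)$ uses Lemma~\ref{lem:event}(b), and $(iii)$ uses Lemmas~\ref{lem:pot} and~\ref{lem:event}(b).

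Fix one half. For its block of length $t=2^j$, put $\gamma_j=tW_{k_0+t}/(\beta M)$. If $j\ge1$, then $tW_{k_0}=2\beta M\gamma_{j-1}$. Since $\iota\le\beta M/8$, inequality \eqref{eq:block} gives
\[
\gamma_j\le64\log\big(1+\Lambda(4\gamma_{j-1}+1)\big)+4 .
\]
Let $L=\log(e\Lambda)\ge1$. We show by induction that $\gamma_j\le512L$. The base case holds because $\gamma_0\le1$. For the induction step, use $\log2050<7.7$, $\log\Lambda=L-1$ and $\log L\le L-1$ to get
\[
\gamma_j\le64\log(2050\Lambda L)+4\le64\big(7.7+2(L-1)\big)+4\le512L .
\]
The last block of the half has length greater than $K/8$. At its end, therefore,
\[
W_{k_0+t}\le4096L\beta M/K=\eta L .
\]
Both claims now follow from \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
Work on the event $E$. Let $b=b_{K+1}$, $\kappa=\kappa_{K+1}=b_{K/2+1}$ and $\alpha=\alpha^\kappa_{H+1}$. The output $\hP$ satisfies \eqref{eq:cond} for the pair $(b,\kappa)$. Since $b\le\kappa$, it also satisfies \eqref{eq:cond} for the pair $(\kappa,\kappa)$.

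Fix $\pi$ and $B$. By \eqref{eq:Y}, $1-\alpha=Y_{\kappa,\kappa}=Y_{K/2+1}$. Lemma~\ref{lem:decay} and Lemma~\ref{lem:stop} for $(\kappa,\kappa)$ give
\[
\E^\pi[1-\alpha]\le\zeta/4,\qquad \hE^\pi[1-\alpha]\le\zeta .
\]
Lemma~\ref{lem:stop} for $(b,\kappa)$ applies with $y\le W_{K+1}\le\eta$. Hence
\[
\hP^\pi(B)\le\hE^\pi[\alpha\one_B]+\zeta
\le\Big(\sqrt{\E^\pi[\alpha\one_B]}+\sqrt\eta\Big)^2+\zeta
\le\Big(\sqrt{\PP^\pi(B)}+\sqrt\eta\Big)^2+\zeta .
\]
The same chain holds with $\PP$ and $\hP$ exchanged.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
By \eqref{eq:psi}, $\phi(\zeta)\le\psi(\zeta)\le2\sqrt{\log(eH)}\,\psi(\eta)$ and $\psi(\eta)\le2^8\psi(\iota M/K)$. Substitute these bounds into Theorem~\ref{thm:meta}. The event of Theorem~\ref{thm:explore} does not depend on the risk measure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvar}]
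By Theorems~\ref{thm:meta} and~\ref{thm:explore} and by \eqref{eq:cvar}, the error is at most $6\sqrt{\eta/\tau}+8\eta\log(eH)/\tau$. This is at most $\epsilon$ whenever
\begin{equation}\label{eq:K}
K\ge\frac{2^{15}\iota M}{\tau}\Big(\frac{144}{\epsilon^2}+\frac{16\log(eH)}\epsilon\Big).
\end{equation}
Let $K$ be the least even integer above $C'\iota'M\tau^{-1}(\epsilon^{-2}+\epsilon^{-1}\log(eH))$, where $C'\ge3$. Then
\[
\log_2(2KH)=\bigO\big(\log(C'\iota'M)+\log(eH/(\tau\epsilon))\big),
\]
so $\iota=\bigO(\iota'+\log\log C')$. Thus \eqref{eq:K} holds when $C'$ is a large enough absolute constant.
\end{proof}

\section{Proof for Section~\ref{sec:lower}}
\label{app:lower}

We first prove a lower bound in terms of one increment of the profile, and then choose that increment. Put $z=SM/K$ and $c_1=2^{-29}$.

\begin{lemma}\label{lem:two}
Assume the conditions of Theorem~\ref{thm:lower}. Let $0\le p_1<p_2\le1/16$ satisfy $(\sqrt{p_2}-\sqrt{p_1})^2\le c_1z$. For every agent there is an MDP in which, with probability at least $3/4$, its error over additive returns is at least $(\phi(p_2)-\phi(p_1))/2$.
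\end{lemma}

\subsection{Hard instances}

\paragraph{States.} Let $\ell$ be the power of two in $(S/16,S/8]$, and let $m$ be the largest multiple of four that is at most $S/4$. For large $C$ we have $m\ge S/8$. The MDP has an initial waiting state, a complete binary tree with $\ell$ leaves, a safe state, and $2m$ outcome states $(i,\sigma)\in[m]\times\{\pm1\}$. This uses $2\ell+2m+1\le S$ states. Any remaining states are unreachable. The safe state and the outcome states are absorbing.

\paragraph{Arms.} In the inhomogeneous case put $T=\lfloor H/4\rfloor$. At steps $h<T$, the first action keeps the agent in the waiting state and the other actions move it to the root. From step $T$ on, every action moves it to the root. In the homogeneous case put $T=1$, so the waiting state always leads to the root. At an internal node of the tree, the first action leads to the left child and the other actions lead to the right child.

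An \emph{arm} is a reachable row whose state is a leaf. There are $N=T\ell A$ arms, and $M/128\le N\le M$. Every episode uses exactly one arm, and each arm can be chosen with certainty. Set
\[
q_0=\tfrac43p_1,\qquad q_1=q_0+16(p_2-p_1).
\]
Then $\tfrac83p_2\le q_0+q_1\le16p_2\le1$. Arm $j$ has a hidden vector $v_j\in\{\pm1\}^m$. For each $i\in[m]$, it leads to $(i,v_{j,i})$ with probability $q_1/m$ and to $(i,-v_{j,i})$ with probability $q_0/m$. With the remaining probability it leads to the safe state. Unreachable rows are fixed arbitrarily. The distribution over arms induced by a policy does not depend on $v=(v_1,\dots,v_N)$.

\paragraph{Returns.} A \emph{pattern} is a vector $u\in\{-1,0,1\}^m$ with exactly $m/4$ zeros. It is an \emph{erasure} of $w\in\{\pm1\}^m$ if $u_i=w_i$ whenever $u_i\ne0$. Given $u$, call the states $(i,-u_i)$ with $u_i\neq0$ \emph{bad}. Let $R_u$ be the additive return with $r_h(s,a)=1$ if $h>H/2$ and $s$ is not bad, and $r_h(s,a)=0$ otherwise.

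For large $C$, an absorbing state is reached by step $T+\log_2\ell+2\le H/2$. So $R_u=0$ if that state is bad, and $R_u=\rho:=\lceil H/2\rceil/H\ge1/2$ otherwise. By \eqref{eq:dual}, a policy that reaches a bad state with probability $p$ has value
\begin{equation}\label{eq:value}
J^\pi(U,R_u)=\rho\,(1-\phi(p)).
\end{equation}
For arm $j$, the probability of reaching a bad state is
\begin{equation}\label{eq:fail}
p_1+16(p_2-p_1)\cdot\frac{|\{i:u_i=-v_{j,i}\}|}{m}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
If $\phi(p_2)=\phi(p_1)$ there is nothing to prove, so assume that $\phi(p_2)>\phi(p_1)$. Draw $v_1,\dots,v_N$ independently and uniformly. Let $\mathcal D$ consist of the exploration data and all internal randomness of the agent. Then $\mathcal D$ determines the policies $\hpi_{R_u}$, and hence the sets
\[
G_j=\big\{w\in\{\pm1\}^m:\ \text{for every erasure $u$ of $w$, $\hpi_{R_u}$ chooses arm $j$ with probability}>\tfrac12\big\}.
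\]
Let $F$ be the event that $v_j\in G_j$ for all $j$. Say that the agent \emph{succeeds} if its suboptimality is below $(\phi(p_2)-\phi(p_1))/2$ for every $R_u$.

\emph{Step 1: success usually implies $F$.} By Hoeffding's inequality, all pairs $v_j,v_{j'}$ are at Hamming distance at least $3m/8$, except with probability $N^2e^{-m/32}$. For large $C$ this is at most $1/8$.

Suppose that the vectors are separated in this way, and let $u$ be an erasure of $v_j$. By \eqref{eq:fail}, arm $j$ reaches a bad state with probability $p_1$. Every other $v_{j'}$ disagrees with $u$ in at least $3m/8-m/4=m/8$ nonzero coordinates. So every other arm reaches a bad state with probability at least $p_1+2(p_2-p_1)$. A policy that chooses arm $j$ with probability at most $1/2$ therefore reaches a bad state with probability at least $p_2$. By \eqref{eq:value}, its suboptimality is at least $(\phi(p_2)-\phi(p_1))/2$. A successful agent must thus have $v_j\in G_j$ for every $j$, which gives
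\begin{equation}\label{eq:succ}
\Pr(\text{success})\le\Pr(F)+1/8 .
\end{equation}

\emph{Step 2: the sets $G_j$ are small.} Fix $\mathcal D$, and let $G_j$ and $G_{j'}$ be nonempty, with $j\ne j'$. Two vectors at distance at most $m/4$ have a common erasure. No policy chooses two different arms with probability above $1/2$ each. Hence $G_j$ and $G_{j'}$ are at distance greater than $m/4$.

Let $f(w)$ be the Hamming distance from $w$ to $G_j$. Then $f=0$ on $G_j$ and $f>m/4$ on $G_{j'}$. Let $\bar f$ be the mean of $f$ over the cube. If $\bar f\ge m/8$, then $G_j\subseteq\{f\le\bar f-m/8\}$. Otherwise $G_{j'}\subseteq\{f\ge\bar f+m/8\}$. Since $f$ is $1$-Lipschitz, McDiarmid's inequality bounds the density of each of these two tail sets by $e^{-m/32}$. So at most one of the sets $G_j$ has density above $e^{-m/32}$. The density of $G_1\times\dots\times G_N$ is therefore at most
\begin{equation}\label{eq:density}
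e^{-(N-1)m/32}\le e^{-2^{-16}SM},
\end{equation}
where we used $N-1\ge M/256$ and $m\ge S/8$.

\emph{Step 3: change of measure.} In the \emph{reference} MDP, every arm leads to each outcome state with probability $(q_0+q_1)/(2m)$, and all other transitions are unchanged. The KL divergence of an arm from its reference version is at most the $\chi^2$ divergence, which is
\[
\frac{(q_1-q_0)^2}{q_0+q_1}\le\frac{256\cdot4p_2\,(\sqrt{p_2}-\sqrt{p_1})^2}{8p_2/3}\le384\,c_1z\le2^{-20}z .
\]
Let $Q$ be the joint law of $(v,\mathcal D)$. Let $Q_0$ be their law when $v$ is still uniform but the agent explores the reference MDP. Each episode uses one arm, so the chain rule gives $\KL(Q\|Q_0)\le2^{-20}Kz=2^{-20}SM$.

Under $Q_0$, the vectors $v$ are independent of $\mathcal D$, so $Q_0(F)$ is at most the bound in \eqref{eq:density}. Data processing gives $\KL(Q\|Q_0)\ge Q(F)\log(1/Q_0(F))-\log2$. For large $C$ we conclude that
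\[
Q(F)\le\frac{2^{-20}SM+\log2}{2^{-16}SM}\le\frac18 .
\]
By \eqref{eq:succ}, the success probability averaged over $v$ is at most $1/4$. It is therefore at most $1/4$ for some $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $p\in(0,1]$ with $\phi(p)\min\{1,\sqrt{z/p}\}\ge\psi(z)/2$. Let
\[
n=\Big\lceil\sqrt{p/(c_1z)}\Big\rceil\le2c_1^{-1/2}\max\big\{1,\sqrt{p/z}\big\},
\]
and consider the points $t_i=(i/n)^2p/16$ for $i=0,\dots,n$. Any two consecutive points satisfy the hypotheses of Lemma~\ref{lem:two}. The $n$ increments $\phi(t_i)-\phi(t_{i-1})$ sum to $\phi(p/16)\ge\phi(p)/16$. So one of them is at least
\[
\frac{\phi(p)}{16n}\ge\frac{\sqrt{c_1}}{64}\,\psi(z).
\]
Applying Lemma~\ref{lem:two} to this pair proves the theorem with $c=\sqrt{c_1}/128$.
\end{proof}

\section{Proof for Section~\ref{sec:ext}}
\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:constr}]
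By Theorem~\ref{thm:meta}, every policy that is feasible in the true MDP satisfies the relaxed constraints in the model. Hence $\hJ^{\hpi}(U_0,R_0)\ge\mathrm{OPT}-\epsilon_{U_0}$. Applying Theorem~\ref{thm:meta} to $\hpi$, for the objective and for each constraint, gives the claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
Every pair $(\mu,\nu)$ is a policy of the MDP over joint actions. By Theorem~\ref{thm:meta}, the functions $\mu\mapsto\inf_\nu J^{\mu,\nu}$ and $\mu\mapsto\inf_\nu\hJ^{\mu,\nu}$ differ by at most $\epsilon_U$ everywhere. So a maximizer of the second is $2\epsilon_U$-optimal for the first.
\end{proof}

\section{Auxiliary tools}

\begin{lemma}\label{lem:multi}
Let $\widehat p$ be the empirical law of $n$ independent samples from a distribution $p$ on $S$ points. For every $\iota>0$, we have $\Pr\big(d(p,\widehat p)>\iota/n\big)\le e^{S-\iota}$.
\end{lemma}

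\begin{proof}
Agrawal \cite{agrawal} proves that $\E\exp(\lambda\KL(\widehat p\|p))\le(1-\lambda/n)^{-(S-1)}$ for $0\le\lambda<n$. By Jensen's inequality, $1-d(p,\widehat p)\ge\exp(-\KL(\widehat p\|p)/2)$, so $d(p,\widehat p)\le\KL(\widehat p\|p)/2$. Taking $\lambda=n/2$ gives $\E\exp(n\,d(p,\widehat p))\le2^{S-1}\le e^S$. The claim follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_t\in[0,1]$ be adapted to a filtration, and let $m_k$ be the conditional mean of $X_k$ given the past. For every $\iota>0$, each of the inequalities
\[
\sum_km_k\le2\sum_kX_k+2\iota,\qquad \sum_kX_k\le2\sum_km_k+\iota
\]
holds with probability at least $1-e^{-\iota}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp(m_k/2-X_k)$ and $\exp(X_k-2m_k)$ have conditional mean at most one. Apply Markov's inequality to their products over $k$.
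\end{proof}

\end{document}
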